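\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{df}{Definition}

\newcommand{\vwsp}{\textsc{Valued WSP}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\opt}{\mathrm{OPT}}
\allowdisplaybreaks

\title{Single-Exponential Approximation for Valued Workflow Satisfiability with Counting Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The valued workflow satisfiability problem asks for a plan, that is, an assignment of users to the $k$ steps of a workflow, that minimises the cost of violated authorisations and constraints.
For user-independent constraints it is solved by enumerating the $2^{\Theta(k\log k)}$ partitions of the steps.
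We show that this enumeration can be avoided for counting constraints if a small error is accepted.
Given arbitrary set-authorisation costs and any family of scopes, we compute deterministically, in time $O^*((1/\eps)^{O(k)})$, a list that contains a representative of every plan.
The representative has no greater authorisation cost and, on average over the scopes, reproduces the number $x$ of users on a scope to within $\min\{\eps x,\sqrt{x}\log 2x\}$.
We deduce a $(1+\eps)$-approximation algorithm with the same running time for at-most constraints with bounded thresholds and smooth penalties, and for counting constraints with positive smooth penalties.
Scopes may be arbitrarily large.
At-least constraints with bounded thresholds, and all user-independent constraints of bounded scope, are handled with a small additive error.
Unconditionally, the size of the list is optimal up to the constant in the exponent for $\eps\ge1/k$, and the square-root error is optimal up to a factor $O(\sqrt{\log k})$.
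No exact single-exponential algorithm exists for this class of constraints unless $\mathrm{FPT}=\mathrm{W}[1]$.
\end{abstract}

\section{Introduction}

An organisation that automates a business process has to decide who performs each of its steps.
A policy says which users may perform which steps, and constraints restrict the combinations of users involved.
\emph{Counting constraints} are among the most common.
Confidentiality may require that at most $r$ people work on some set of steps, and protection against fraud may require that at least $r$ do.
Wang and Li~\cite{WL} studied the problem of satisfying all such requirements, taking the number $k$ of steps as a parameter.

When the requirements cannot all be met, one would like to break them as cheaply as possible.
Crampton, Gutin and Karapetyan~\cite{CGK} formalised this as the \emph{valued workflow satisfiability problem} (\vwsp).
Their model is non-linear in two ways.
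The cost of giving a set of steps to a user is an arbitrary function of the set and the user, and the penalty of a counting constraint is a function of the number of users on its scope.
Their algorithm examines the partitions of the set of steps and runs in time $O^*(2^{k\log k})$, where $O^*$ hides polynomial factors.
The first kind of non-linearity alone can be handled in time $O^*(3^k)$ by dynamic programming over subsets.
The second kind couples different users, and is responsible for the logarithm in the exponent.

The costs in \vwsp{} are estimates of risk, so a nearly optimal plan is usually as useful as an optimal one.
We therefore ask whether a nearly optimal plan can be found in time $O^*(2^{O(k)})$.
Our contributions are as follows.
\begin{itemize}
\item We compute, in time $O^*((1/\eps)^{O(k)})$, a list of plans that represents all plans.
There is no loss in authorisation cost, and the error in a count $x$ is at most $\min\{\eps x,\sqrt x\log 2x\}$ on average over the scopes.
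The authorisation costs, the scopes and the counts are unrestricted (Theorem~\ref{thm:list}).
\item We derive a deterministic $(1+\eps)$-approximation algorithm with the same running time (Theorem~\ref{thm:scheme}).
It covers at-most-$r$ constraints with bounded $r$ and penalties such as $1$, $x-r$ or $(x-r)^2$, and counting constraints with positive smooth penalties.
These may be combined with hard or soft separation-of-duty and binding-of-duty constraints.
If the authorisation costs are given as a table, this is a polynomial-time approximation scheme.
We obtain additive guarantees for further constraints (Corollaries~\ref{cor:add} and~\ref{cor:any}).
\item We prove unconditionally that the list must have size $(1/\eps)^{\Omega(k)}$ when $1/k\le\eps\le1/100$, and that lists of size $2^{O(k)}$ must allow an error of $\Omega(\sqrt{k\log k})$ (Theorem~\ref{thm:lower}).
Under complexity assumptions, we show that Theorem~\ref{thm:scheme} cannot be made exact, or extended to unbounded thresholds or to at-least-$3$ constraints (Proposition~\ref{prop:hard}).
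\end{itemize}

Section~\ref{sec:background} recalls \vwsp{} and defines representative lists.
Section~\ref{sec:lists} shows how to compute them, and Section~\ref{sec:approx} applies them to \vwsp.
The lower bounds are in Section~\ref{sec:lower}.
We end with related work and open questions.

\section{Background and Problem Statement}\label{sec:background}

Logarithms are to base $2$, and $[t]=\{1,\dots,t\}$.

\subsection{Valued WSP}

Let $S$ be a set of $k\ge2$ steps and $U$ a set of $n$ users.
A \emph{plan} is a function $\pi:S\to U$.
Its \emph{pattern} is the partition of $S$ into the non-empty sets $\pi^{-1}(u)$, which are called \emph{blocks}.
A \emph{set-authorisation function} is a map $\omega:2^S\times U\to\mathbb{Q}_{\ge0}\cup\{\infty\}$ with $\omega(\emptyset,u)=0$ for all $u$.
A \emph{weighted user-independent constraint} $c$ has a non-empty scope $T_c\subseteq S$ and a weight $w_c(\pi)\in\mathbb{Q}_{\ge0}$, given as a function of the partition that $\pi$ induces on $T_c$.
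\vwsp{} asks for a plan minimising $w(\pi)=w_A(\pi)+w_C(\pi)$, where
\[
 w_A(\pi)=\sum_{u\in U}\omega(\pi^{-1}(u),u),\qquad w_C(\pi)=\sum_c w_c(\pi).
\]
We write $\opt$ for the minimum, and assume that it is finite.
As in~\cite{CGK}, all weights can be evaluated in polynomial time.

A \emph{counting constraint} has $w_c(\pi)=\phi_c(|\pi(T_c)|)$ for some \emph{penalty} $\phi_c$.
It is an \emph{at-most-$r$} constraint if $\phi_c(x)=0$ exactly when $x\le r$, and an \emph{at-least-$r$} constraint if $\phi_c(x)=0$ exactly when $x\ge r$.

A constraint of the form $\sum_u g(\pi^{-1}(u))$, with $g\ge0$ and $g(\emptyset)=0$, can be added to $\omega$ without changing $w$.
This applies to hard and soft separation-of-duty, binding-of-duty and at-least-$2$ constraints, and to all hard regular constraints in the sense of~\cite{CGY}.
We treat such constraints as part of $\omega$, so all our algorithms allow them.

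\subsection{Exact Algorithms and Their Limits}

\vwsp{} with user-independent constraints can be solved in time $O^*(2^{k\log k})$~\cite{CGK}.
The original evidence that this is optimal came from the Exponential Time Hypothesis and its strong version~\cite{CCGGJ,GW}.
Refutations of these hypotheses were reported in 2026; see Molter~\cite{Molter}.
Our conditional lower bounds use two other assumptions.
One is $\mathrm{FPT}\ne\mathrm{W}[1]$.
The other is Szeider's \emph{$k\times k$ Clique Hypothesis}, as stated in~\cite{Molter}: no deterministic algorithm decides in time $2^{o(t\log t)}$ whether a graph on $[t]\times[t]$ has a clique with one vertex in each row.

\subsection{Representative Lists}

For positive integers $x,y$ and $0<\eps\le1/2$, let
\[
 \rho(x,y)=\max\{x/y,\;y/x\},\qquad \delta(x)=\min\{\eps x,\;\sqrt x\log 2x\}.
\]
A positive function $\lambda$ is \emph{$p$-tame} if $\lambda(x)\le\rho(x,y)^p\lambda(y)$ for all $x,y$ in its domain.
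Constant functions are tame.
The function $\delta$ is $2$-tame, because it is increasing and $(\log 2x)/x$ is non-increasing on the positive integers.
Note also that $\delta(x)\ge\eps$.

\begin{df}
Let $T_1,\dots,T_m\subseteq S$ be non-empty scopes with $p$-tame weights $\lambda_c:[|T_c|]\to\mathbb{Q}_{>0}$.
For plans $\sigma$ and $\pi$, put $x_c=|\sigma(T_c)|$ and $y_c=|\pi(T_c)|$.
We say that $\pi$ \emph{represents} $\sigma$ if $w_A(\pi)\le w_A(\sigma)$ and
\begin{equation}\label{eq:rep}
 \sum_{c=1}^m\lambda_c(x_c)\left(\frac{|y_c-x_c|}{\delta(x_c)}\right)^{p}\le\sum_{c=1}^m\lambda_c(x_c).
\end{equation}
\end{df}

With unit weights, (\ref{eq:rep}) says that the errors, measured in units of $\delta$, have $p$th moment at most $1$.
In particular, every error is then at most $m^{1/p}\delta(x_c)$.
Weights that depend on $x_c$ are needed for multiplicative approximation.
For each fixed integer $p\ge1$ we have the following problem.

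\begin{center}
\fbox{\begin{tabular}{@{}r@{~}p{0.78\textwidth}@{}}
\multicolumn{2}{@{}l}{\textsc{Representative List}}\\
\emph{Input:}& A set-authorisation function, scopes with $p$-tame weights, and an accuracy $\eps\in(0,1/2]$.\\
\emph{Output:}& A list of plans that contains a representative of every plan $\sigma$ with $w_A(\sigma)<\infty$.
\end{tabular}}
\end{center}

The following lemma converts errors measured by $\delta$ into ratios.
Here and later we use the inequality $\log 2x\le3x^{1/4}$.

\begin{lem}\label{lem:ratio}
For each integer $d\ge1$ there is a constant $\gamma_d\ge2$ such that, for all positive integers $x,y$ and $R=|y-x|/\delta(x)$,
\[
 \rho(x,y)^d\le1+\gamma_d\,\eps\,(1+R^{5d}).
\]
\end{lem}

\begin{proof}
Let $t=|y-x|$ and $\rho=\rho(x,y)$.
If $t\le x/2$, then $\rho\le2$ and $\rho^d-1\le2^d(\rho-1)\le2^{d+1}t/x\le2^{d+1}\eps R$.
If $t>x/2$, then $\rho\le x+t\le3t$ and
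\[
 \delta(x)\le(\eps x)^{1/5}(3x^{3/4})^{4/5}\le6\eps^{1/5}t^{4/5}.
\]
Since $t=R\delta(x)$, this gives $t\le\eps(6R)^5$, and so $\rho^d\le3^d\eps(6R)^{5d}$.
\end{proof}

\section{Computing Representative Lists}\label{sec:lists}

\begin{thm}\label{thm:list}
For every fixed $p$, \textsc{Representative List} can be solved deterministically in time $O^*((1/\eps)^{O(k)})$.
The constant in the exponent depends only on $p$.
\end{thm}

The algorithm first guesses a sketch of $\sigma$, of $O(k\log(1/\eps))$ bits, from which it estimates all the counts $x_c$.
The harder task is to find a cheap plan that meets these estimates, since a dynamic program cannot afford a counter for each scope.
We split the blocks recursively into $4^j$ groups at depth $j$, and ask each group to supply its own share of a count.
A group then needs no information about the others, and a random split of $\sigma$ nearly meets this demand.
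The groups shrink with depth, so at depth $j$ we can afford to describe their blocks by colours whose length is proportional to $2^j$.
A count $x$ is therefore visible as soon as there are $O(\log^2x)$ groups.
This is the source of the error $\sqrt x\log x$.

We now fix the parameters.
Let $\kappa\in(0,1)$ be a constant that depends only on $p$ and is chosen at the end.
We write $X\lesssim Y$ if $X\le\gamma Y$ for a constant $\gamma$ that depends on $p$ but not on $\kappa$, $\eps$ or the instance.
Put
\[
 q=28p,\qquad a=\lceil(4/\kappa)\log(4/\eps)\rceil,\qquad \tau_j=2^{a2^j},\qquad \ell_j=qa2^j\qquad(j\ge0).
\]
There are $\tau_j^q$ binary strings of length $\ell_j$.
The \emph{level} $j(t)$ of a positive integer $t$ is the least $j\ge0$ with $t\le\tau_j$.

We need three estimates.
First,
\begin{equation}\label{eq:level}
 2^{j(t)}\sqrt t\le\kappa\delta(t)\quad\text{and}\quad4^{j(t)}\le t\qquad\text{whenever } j(t)\ge1.
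\end{equation}
Indeed, $t>\tau_{j(t)-1}$ gives $2^{j(t)}<(2/a)\log t\le\kappa\log t$.
It also gives $t>2^a\ge(4/\eps)^4$, so $\sqrt t\log t\le3t^{3/4}\le\eps t$.
This proves the first inequality, and the second follows because $\kappa\delta(t)\le t$.

Second, since $2^i\ge i+1$ and $a\ge12$,
\begin{equation}\label{eq:sum}
 \sum_{i\ge0}8^i\tau_i^{-1/2}\le\sum_{i\ge0}8^i2^{-a(i+1)/2}\le2\cdot2^{-a/2}\le\kappa\eps.
\end{equation}

Third, by Rosenthal's inequality~\cite{Ros}, a binomial variable with mean $\mu$ has $s$th absolute central moment $O_s(\mu^{s/2}+\mu)$ for $s\ge2$.
Hence, if $X\sim\mathrm{Bin}(x,4^{-j})$ and $2\le s\le q$,
\begin{equation}\label{eq:bin}
 \E|4^jX-x|^s\lesssim\bigl(4^j\max\{x,4^j\}\bigr)^{s/2}.
\end{equation}
The left side is zero when $j=0$.

\subsection{Sketches}

A \emph{sketch} assigns a binary string to each step, with total length at most $4qak$.
There are $2^{O(ak)}$ sketches.
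Given a scope $T$, let $N_j$ be the number of distinct prefixes of length $\ell_j$ among the strings of the steps in $T$, ignoring strings that are too short.
Let $J$ be the least $j$ with $N_j\le\tau_j$.
The \emph{estimate} $z(T)$ is the element of $[|T|]$ closest to $4^JN_J$.

\begin{lem}\label{lem:sketch}
For every plan $\sigma$ there is a distribution on sketches such that, for every scope $T$ and $x=|\sigma(T)|$,
\[
 \E|z(T)-x|^q\lesssim(\kappa\delta(x))^q.
\]
\end{lem}

\begin{proof}
Independently for each user, choose a rank $i\ge0$ with $\Pr[i\ge j]=4^{-j}$, and then a uniformly random string of length $\ell_i$.
Give each step the string of its user under $\sigma$.
The expected total length is at most $k\sum_j4^{-j}\ell_j=2qak$, so we obtain a sketch with probability at least $1/2$.
Conditioning on this event at most doubles the expectation in the lemma.
It therefore suffices to bound the unconditioned expectation.

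Let $X_j\sim\mathrm{Bin}(x,4^{-j})$ be the number of users in $\sigma(T)$ of rank at least $j$.
Since $N_j\le X_j\le x$, we have $J\le j(x)$.
Since $x\in[|T|]$, we have $|z(T)-x|\le|4^JN_J-x|$.
Thus
\[
 |z(T)-x|^q\lesssim\sum_{j=1}^{j(x)}|4^jX_j-x|^q+\sum_{j\ge0}4^{jq}(X_j-N_j)^q\,\mathbf 1[N_j\le\tau_j].
\]
By (\ref{eq:level}) and (\ref{eq:bin}), the first sum has expectation $\lesssim\sum_{j=1}^{j(x)}(4^jx)^{q/2}\lesssim(\kappa\delta(x))^q$.

For the second sum, condition on the ranks and let $r\ge1$.
The event that $N_j\le\tau_j$ and $X_j-N_j=r$ is impossible unless $X_j\le\tau_j+r$.
When it occurs, there are $r$ users among the $X_j$ each of whom repeats the prefix of one of the remaining $X_j-r\le\tau_j$ users.
Its probability is therefore at most
\[
 \binom{\tau_j+r}{r}\bigl(\tau_j^{1-q}\bigr)^r\le\bigl(2\tau_j^{2-q}\bigr)^r.
\]
As $2\tau_j^{2-q}\le1/2$, we have $\sum_{r\ge1}r^q(2\tau_j^{2-q})^r\lesssim\tau_j^{2-q}\le\tau_j^{-q/2}$.
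By (\ref{eq:sum}), the second sum has expectation $\lesssim\sum_j(4^j\tau_j^{-1/2})^q\le(\kappa\eps)^q\le(\kappa\delta(x))^q$.
\end{proof}

\subsection{From Plans to Partitions}\label{sec:hash}

Different blocks need different users.
We arrange this by colour coding~\cite{AYZ}.
By a theorem of Naor, Schulman and Srinivasan~\cite{NSS}, one can compute in time $O^*(2^{O(k)})$ a family of maps $\chi:U\to[k]$ such that every set of at most $k$ users is mapped injectively by some member.

Fix $\chi$.
Let $V$ be the disjoint union of $S$ and the set $[k]$ of \emph{labels}, so $|V|=2k$.
For $B\subseteq V$, define
\[
 \theta(B)=\begin{cases}
 0&\text{if $B$ contains no step,}\\
 \min\{\omega(B\cap S,u):\chi(u)=i\}&\text{if $B$ contains a step and exactly one label $i$,}\\
 \infty&\text{otherwise,}
 \end{cases}
\]
where $\min\emptyset=\infty$.
For a partition $P$ of $V$, let $\theta(P)=\sum_{B\in P}\theta(B)$, and let $P(T)$ be the number of blocks that meet $T$.

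If $\theta(P)<\infty$, choosing the minimising users gives a plan $\pi$ with $w_A(\pi)=\theta(P)$ and $|\pi(T)|=P(T)$ for all $T\subseteq S$.
Conversely, suppose that $\chi$ is injective on $\sigma(S)$.
Add the label $\chi(u)$ to each block $\sigma^{-1}(u)$, and make the unused labels singletons.
The resulting partition $P$ has $\theta(P)\le w_A(\sigma)$ and $P(T)=|\sigma(T)|$ for all $T\subseteq S$.

\subsection{Splitting Trees}

A \emph{subpartition} is a partition of a subset of $V$, its \emph{support}, into \emph{cells}.
It is \emph{$j$-light} if it has at most $2^{\ell_j}$ cells and at most $4k2^{-j}$ elements of its support lie outside its two largest cells.
To describe such a subpartition, say for each element whether it is absent, in the largest cell, in the second largest or in another cell.
In the last case, give it an $\ell_j$-bit cell name.
So there are at most $4^{2k}2^{4qak}=2^{O(ak)}$ $j$-light subpartitions, whatever the value of $j$, and they can be listed in time $O^*(2^{O(ak)})$.

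Let $h=\lceil\log2k\rceil$, and note that $j(t)\le h$ for all $t\le k$.
Consider the complete $4$-ary tree whose nodes are the words $v$ over $[4]$ of length $|v|\le h$.
It has $O(k^2)$ nodes.

\begin{df}
A \emph{splitting tree} assigns a subpartition $\cC_v$ to each node $v$ so that
\begin{itemize}
\item the support at the root is $V$;
\item the support at an internal node is the disjoint union of the supports at its children;
\item every cell at a child is contained in a cell at its parent.
\end{itemize}
It is \emph{light} if every $\cC_v$ is $|v|$-light.
Its \emph{outcome} is the partition of $V$ formed by the cells at the leaves.
\end{df}

Fix a scope $T$ and a target $z\in[|T|]$, and let $j=j(z)$.
Let $N_v$ be the number of cells of $\cC_v$ that meet $T$.
For an internal node $v$, let $\Delta_v=\sum_{i\in[4]}N_{vi}-N_v$, which is non-negative.
Define
\[
 \Psi(T,z)=(2\cdot4^j)^{2p-1}\sum_{|v|=j}|N_v-4^{-j}z|^{2p}+\sum_{i=j}^{h-1}(4\cdot8^i)^{2p-1}\sum_{|v|=i}\Delta_v^{2p}.
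\]
Each term involves only one node and its children.
The next two lemmas show that $\Psi$ always bounds the error of the outcome, and that every partition has light trees for which the bound is good.

\begin{lem}\label{lem:sound}
If a splitting tree has outcome $P$, then $|P(T)-z|^{2p}\le\Psi(T,z)$.
\end{lem}

\begin{proof}
By telescoping,
\[
 P(T)-z=\sum_{|v|=j}(N_v-4^{-j}z)+\sum_{i=j}^{h-1}\sum_{|v|=i}\Delta_v.
\]
Convexity gives $|\sum_s t_s|^{2p}\le\sum_s\alpha_s^{1-2p}|t_s|^{2p}$ for all positive $\alpha_s$ with sum at most $1$.
Take $\alpha_s=1/(2\cdot4^j)$ for the terms of the first sum, and $\alpha_s=1/(4\cdot8^i)$ for the terms $\Delta_v$ with $|v|=i$.
These coefficients add up to at most $\frac12+\frac14\sum_{i\ge0}2^{-i}=1$.
\end{proof}

\begin{lem}\label{lem:complete}
For every partition $P$ of $V$ there is a distribution on light splitting trees with outcome $P$ such that, for every scope $T$, every $z\in[|T|]$ and $x=P(T)$,
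\[
 \E\,\Psi(T,z)\lesssim|x-z|^{2p}+\rho(x,z)^{4p}(\kappa\delta(z))^{2p}.
\]
\end{lem}

\begin{proof}
Give each block of $P$ a uniformly random \emph{route} in $[4]^h$ and a uniformly random \emph{colour} in $\{0,1\}^{\ell_h}$, all independently.
To form $\cC_v$, take the blocks whose routes begin with $v$, and merge those whose colours agree in the first $\ell_{|v|}$ bits.
This is a splitting tree, and $\cC_v$ has at most $2^{\ell_{|v|}}$ cells.

Let $b_v$ be the number of elements of the support of $\cC_v$ outside its two largest cells.
There are at least $b_v^3$ ordered triples of elements from three different cells of $\cC_v$.
Such a triple lies in three different blocks of $P$, and three routes agree in their first $i$ letters with probability $16^{-i}$.
Hence $\E\sum_{|v|=i}b_v^3\le(2k)^316^{-i}$.
By Markov's inequality, some node of depth $i$ has $b_v>4k2^{-i}$ with probability at most $2^{-i}/8$.
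So the tree is light with probability at least $3/4$.
Its outcome is $P$ unless two blocks have the same colour, which has probability at most $2k^22^{-\ell_h}\le1/4$.
We condition on the tree being light and having outcome $P$.
This event has probability at least $1/2$, so it again suffices to bound the unconditioned expectation.

Write $j=j(z)$ and $\rho=\rho(x,z)$.
Let $X_v\sim\mathrm{Bin}(x,4^{-|v|})$ be the number of blocks that meet $T$ and whose routes begin with $v$.
Let $F_i$ be the event that two blocks meeting $T$ agree in their first $\ell_i$ colour bits, so that $\Pr[F_i]\le x^2\tau_i^{-q}$.
The numbers $X_v-N_v$ with $|v|=i$ are non-negative, have sum at most $x$, and vanish unless $F_i$ occurs.
The same is true of the numbers $\Delta_v$ with $|v|=i<h$.
Writing
\[
 N_v-4^{-j}z=4^{-j}(x-z)+(X_v-4^{-j}x)-(X_v-N_v),
\]
we obtain, for any fixed node $v$ of depth $j$,
\[
 \E\,\Psi(T,z)\lesssim|x-z|^{2p}+\E|4^jX_v-x|^{2p}+\sum_{i\ge j}8^{2pi}x^{2p+2}\tau_i^{-q}.
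\]
The middle term is zero if $j=0$.
Otherwise (\ref{eq:level}) gives $\max\{x,4^j\}\le\rho z$, and by (\ref{eq:bin}) and (\ref{eq:level}) the term is $\lesssim(4^j\rho z)^p\le\rho^p(\kappa\delta(z))^{2p}$.
In the last sum, $x\le\rho z\le\rho\tau_i$ and $q-2p-2\ge p$.
By (\ref{eq:sum}), that sum is at most
\[
 \rho^{2p+2}\sum_{i\ge0}(8^i\tau_i^{-1/2})^{2p}\le\rho^{4p}(\kappa\eps)^{2p}\le\rho^{4p}(\kappa\delta(z))^{2p}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:dp}
Let $\Phi=\sum_c\mu_c\Psi(T_c,z_c)$ for given targets $z_c$ and rationals $\mu_c\ge0$, and let $\beta>0$.
Suppose that some light splitting tree has $\Phi\le\beta$ and outcome $P$.
Then in time $O^*(2^{O(ak)})$ we can find a light splitting tree with $\Phi\le2\beta$ whose outcome $P'$ has $\theta(P')\le\theta(P)$.
\end{lem}

\begin{proof}
Let $L$ be the number of nodes.
We can write $\Phi$ as a sum of one non-negative term for each node, determined by its depth and the subpartitions at the node and its children.
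Round each term down to a multiple of $\beta/L$.
For each depth $j$, each $j$-light subpartition $\cC$ and each $i\in\{0,\dots,L\}$, consider the light subtrees that have $\cC$ at a root of depth $j$ and whose rounded terms total at most $i\beta/L$.
Record the least total $\theta$-cost of their leaf cells.

At depth $h$ this is immediate.
At a smaller depth, try all quadruples of $(j+1)$-light subpartitions for the children, and all divisions of the remaining budget.
Finally, take the best entry with $j=0$, support $V$ and $i=L$.
The assumed tree is one of the candidates, and rounding changes $\Phi$ by at most $\beta$.
\end{proof}

\subsection{The Algorithm}

Let $\Lambda_1=\sum_c\lambda_c(1)$; we may assume that $m\ge1$.
The algorithm runs through all maps $\chi$ in the family of Section~\ref{sec:hash}, all sketches, and all integer powers $\beta$ of $2$ in $[\kappa^2k^{-p}\Lambda_1,\;k^p\Lambda_1]$.
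For each choice it does the following.
\begin{enumerate}
\item Compute the estimates $z_c=z(T_c)$.
\item Choose rationals $\mu_c$ with $\lambda_c(z_c)\le\mu_c\,\delta(z_c)^{2p}\le2\lambda_c(z_c)$.
\item Run the procedure of Lemma~\ref{lem:dp}. If it returns a tree whose outcome has finite cost, add the corresponding plan to the list.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
The running time is $O^*(2^{O(ak)})=O^*((1/\eps)^{O(k)})$.

Let $\sigma$ be a plan with $w_A(\sigma)<\infty$.
Choose $\chi$ injective on $\sigma(S)$, and let $P$ be the corresponding partition of $V$.
Draw a sketch as in Lemma~\ref{lem:sketch} and, independently, a tree as in Lemma~\ref{lem:complete}.
Put
\[
 D_c=\frac{|z_c-x_c|}{\delta(x_c)},\quad\rho_c=\rho(x_c,z_c),\quad\Lambda=\sum_c\lambda_c(x_c),\quad Y=\sum_c\lambda_c(x_c)\bigl(D_c^p+\kappa\rho_c^{5p}\bigr).
\]
Lemma~\ref{lem:sketch} implies $\E D_c^s\lesssim\kappa^s$ for $1\le s\le28p$, and Lemma~\ref{lem:ratio} gives $\rho_c^{5p}\lesssim1+D_c^{25p}$.
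Hence $\E\rho_c^{5p}\lesssim1$ and $\E[\rho_c^{5p}D_c^{2p}]\lesssim\kappa^2$.
In particular, $\E Y\lesssim\kappa\Lambda$.

For a fixed sketch, Lemma~\ref{lem:complete} and the tameness of $\lambda_c$ and $\delta$ give
\[
 \mu_c\,\E\,\Psi(T_c,z_c)\lesssim\lambda_c(z_c)\left(\frac{|x_c-z_c|^{2p}}{\delta(z_c)^{2p}}+\rho_c^{4p}\kappa^{2p}\right)\le\lambda_c(x_c)\,\rho_c^{5p}\bigl(D_c^{2p}+\kappa^{2p}\bigr).
\]
Averaging over the sketch yields $\E\Phi\lesssim\kappa^2\Lambda$.
So there is a constant $\gamma\ge1$, depending only on $p$, such that some sketch and some light tree with outcome $P$ satisfy
\[
 Y+\Phi/\kappa\le\gamma\kappa\Lambda.
\]
We now fix $\kappa=1/(5\cdot2^p\gamma)$.

By tameness, $k^{-p}\Lambda_1\le\Lambda\le k^p\Lambda_1$.
The algorithm therefore tries this sketch with some $\beta$ in $[\gamma\kappa^2\Lambda,\;2\gamma\kappa^2\Lambda)$.
It finds a tree of value $\Phi'\le4\gamma\kappa^2\Lambda$, and a plan $\pi$ with $w_A(\pi)\le\theta(P)\le w_A(\sigma)$.

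It remains to check (\ref{eq:rep}).
Let $G_c=|y_c-z_c|/\delta(z_c)$.
Lemma~\ref{lem:sound} gives $\sum_c\lambda_c(z_c)G_c^{2p}\le\Phi'$.
Since $\delta$ is $2$-tame, $|y_c-x_c|/\delta(x_c)\le D_c+\rho_c^2G_c$.
The inequality of arithmetic and geometric means gives
\[
 \rho_c^{2p}G_c^p\le\kappa\rho_c^{5p}+\kappa^{-1}\rho_c^{-p}G_c^{2p},
\]
and tameness gives $\lambda_c(x_c)\rho_c^{-p}\le\lambda_c(z_c)$.
So the left side of (\ref{eq:rep}) is at most
\[
 2^p\sum_c\lambda_c(x_c)\bigl(D_c^p+\rho_c^{2p}G_c^p\bigr)\le2^p(Y+\Phi'/\kappa)\le5\cdot2^p\gamma\kappa\Lambda=\Lambda.\qedhere
\]
\end{proof}

\section{Approximating Valued WSP}\label{sec:approx}

Let $M$ and $d$ be positive integers.
A positive function $\phi$ on an interval of positive integers is \emph{$(M,d)$-smooth} if, for all $x,y$ in the interval,
\[
 \phi(y)\le\phi(x)\bigl(1+M(\rho(x,y)^d-1)\bigr).
\]
This implies $\phi(y)\le M\rho(x,y)^d\phi(x)$.
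For example, $x^s$ is $(1,d)$-smooth for $|s|\le d$, and $\max\{x,r\}$ is $(1,1)$-smooth for every $r$.
On $x>r$, the function $(x-r)^d$ is $((r+1)^d,d)$-smooth.

\begin{df}
A weighted user-independent constraint is \emph{$(M,d)$-moderate} if it is of one of the following types.
\begin{enumerate}
\item[(a)] A counting constraint whose penalty is positive and $(M,d)$-smooth.
\item[(b)] An at-most-$r$ constraint with $1\le r\le M$, whose penalty is non-decreasing and is $(M,d)$-smooth on $x>r$.
\item[(c)] A constraint on at most $M$ steps whose non-zero weights are within a factor $M$ of each other, and whose set of zero-weight patterns (possibly empty) is closed under merging blocks.
\end{enumerate}
\end{df}

The scopes in (a) and (b) are unrestricted, and each constraint may be scaled by its own arbitrary factor.
In particular, a hard at-most-$r$ constraint with $r\le M$ can be modelled by a large constant penalty.

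\begin{thm}\label{thm:scheme}
Fix $d$.
Suppose we are given $\eps\in(0,1/2]$ and an instance of \vwsp{} with arbitrary set-authorisations and $(M,d)$-moderate constraints.
In deterministic time $O^*((M/\eps)^{O(k)})$ we can compute a list that contains, for each plan $\sigma$ with $w_A(\sigma)<\infty$, a plan $\pi$ with
\[
 w_A(\pi)\le w_A(\sigma)\qquad\text{and}\qquad w_C(\pi)\le(1+\eps)\,w_C(\sigma).
\]
In particular, the best plan in the list has weight at most $(1+\eps)\opt$.
\end{thm}

We first prove the theorem when no constraint can have weight zero, and then reduce the general case to this one.

\subsection{Positive Weights}\label{sec:positive}

Here every constraint is of type (a) or (c).
We build an instance of \textsc{Representative List} with $p=5d$ and accuracy $\eta=\eps/(2\gamma_dM^3)$.

A constraint of type (a) contributes its scope, with weight
\[
 \lambda_c(x)=\max_{t\in[|T_c|]}\phi_c(t)\,\rho(x,t)^{-d}.
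\]
This function is $d$-tame because $\rho(y,t)\le\rho(y,x)\rho(x,t)$, and smoothness gives $\phi_c\le\lambda_c\le M\phi_c$.
A constraint of type (c) contributes each two-element subset of its scope, with constant weight $\nu_c$ equal to the least weight of the constraint.

Let $\pi$ represent $\sigma$, and let $\Lambda$ be the right side of (\ref{eq:rep}).
Then $\Lambda\le M^2w_C(\sigma)$.
For a scope with counts $x$ under $\sigma$ and $y$ under $\pi$, write $R=|y-x|/\delta(x)$, where $\delta$ is defined using $\eta$.
For a constraint of type (a), smoothness and Lemma~\ref{lem:ratio} give
\[
 w_c(\pi)-w_c(\sigma)\le\gamma_dM\eta\,\lambda_c(x)(1+R^p).
\]
If a constraint of type (c) has $w_c(\pi)\ne w_c(\sigma)$, then one of its pairs has $|y-x|=1$, and hence $R\ge1/(2\eta)$.
For that pair,
\[
 w_c(\pi)-w_c(\sigma)\le M\nu_c\le\gamma_dM\eta\,\nu_c(1+R^p).
\]
Summing and applying (\ref{eq:rep}), we obtain $w_C(\pi)-w_C(\sigma)\le2\gamma_dM\eta\Lambda\le\eps\,w_C(\sigma)$, as required.

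\subsection{Constraints That Can Be Satisfied}

We would like to replace zero weights by small positive ones.
This is too costly if $\sigma$ satisfies almost every constraint.
So we first merge steps, consistently with $\sigma$, until few of the constraints that $\sigma$ satisfies remain violated.
The next lemma lets us guess the merges at a bounded branching cost for each one.

\begin{lem}\label{lem:forest}
Given $\alpha\in(0,1]$ and a graph with at least one edge and positive edge weights, we can list non-empty forests with the following properties.
At most $(6/\alpha)^{4s}$ entries have $s$ edges, and every edge set carrying at least a fraction $\alpha$ of the total weight contains a listed forest.
The time taken is polynomial for each entry.
\end{lem}

\begin{proof}
Order the non-isolated vertices $v_1,v_2,\dots$ by weighted degree, $D_1\ge D_2\ge\cdots$.
For each $i$, give the edges from $v_i$ to earlier vertices disjoint half-open subintervals of $[0,1)$, where an edge of weight $\nu$ receives length $\nu/D_i$.
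For $\xi\in[0,1)$, let $F_{t,\xi}$ consist of the edges within $\{v_1,\dots,v_t\}$ whose intervals contain $\xi$.
This is a forest, since each vertex has at most one edge to an earlier vertex.
For each $t$ there are at most $t^2$ such forests.
List all their subsets of size $s=\lceil\alpha t/2\rceil$.
A given $s$ arises only from $t\le2s/\alpha$, so it contributes at most $(2s/\alpha)^3(2e/\alpha)^s\le(6/\alpha)^{4s}$ entries.

Let $E$ carry at least a fraction $\alpha$ of the weight, and let $f_iD_i$ be the weight of the edges of $E$ from $v_i$ to earlier vertices.
Then $\sum_iD_i(f_i-\alpha/2)\ge0$.
The $D_i$ are positive and non-increasing, so summation by parts gives a $t\ge1$ with $\sum_{i\le t}f_i\ge\alpha t/2$.
The left side is the mean of $|F_{t,\xi}\cap E|$ over $\xi$.
Hence some $F_{t,\xi}$ has at least $\lceil\alpha t/2\rceil$ edges in $E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scheme}]
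Discard constraints that are identically zero.
For a constraint of type (b) or (c), let $\nu_c$ be its least non-zero weight; for type (c) this is found by inspecting at most $M^k$ patterns.
Call such a constraint \emph{open} for a partition $Q$ of $S$ if its weight on the pattern $Q$ is positive.
If it is not open, it has weight zero on every coarsening of $Q$.
Let $W(Q)$ be the sum of $\nu_c$ over the open constraints.

We generate a search tree of partitions, starting from the partition into singletons.
At a node $Q$, form a weighted graph on the blocks of $Q$ as follows.
For an open constraint of type (b), select $r+1$ blocks that meet its scope.
For one of type (c), select all blocks that meet its scope.
In both cases, add $\nu_c$ to the weight of each pair of selected blocks.
The total weight is at most $M^2W(Q)$.
If the graph has an edge, apply Lemma~\ref{lem:forest} with $\alpha=1/(2M^2)$.
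For each listed forest, create a child by merging blocks along its edges.

A forest with $s$ edges reduces the number of blocks by $s$.
Let $\Gamma=(6/\alpha)^4$.
The subtree at a partition with $t$ blocks has at most $(3\Gamma)^t$ nodes, by induction, since
\[
 1+\sum_{s\ge1}\Gamma^s(3\Gamma)^{t-s}\le(3\Gamma)^t.
\]
So the search tree has $(2M)^{O(k)}$ nodes.

Let $\sigma$ be a plan with pattern $P$.
Suppose that a node $Q$ refines $P$ and has $W(Q)>2w_C(\sigma)$.
Then the open constraints with $w_c(\sigma)=0$ contribute more than $W(Q)/2$ to $W(Q)$.
For each of them, two selected blocks lie in one block of $P$.
The pairs merged by $P$ thus carry at least a fraction $\alpha$ of the weight of the graph, and some child of $Q$ refines $P$.
Descending from the root, we reach a node $Q$ that refines $P$ and has $W(Q)\le2w_C(\sigma)$.

For every node $Q$, modify the instance as follows.
Set $\omega(B,u)=\infty$ unless $B$ is a union of blocks of $Q$.
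Delete the constraints of types (b) and (c) that are not open.
In each open constraint, replace the weight $0$ by $\eps\nu_c$.

We claim that the modified constraints are $(M',d)$-moderate for $M'=\lceil2M^2/\eps\rceil$.
This is clear for types (a) and (c).
A constraint of type (b) becomes one of type (a), and smoothness needs checking only for $x\le r<y$.
There $\rho=y/x\ge1+1/r$ and $\nu_c=\phi_c(r+1)$, so
\[
 \phi_c(y)\le M\rho^d\nu_c\le M(r+1)(\rho^d-1)\nu_c\le M'(\rho^d-1)\,\eps\nu_c.
\]

All weights are now positive.
Apply Section~\ref{sec:positive} to each modified instance, and output the union of the lists.
For the node $Q$ found above, the modification leaves $w_A(\sigma)$ unchanged and increases $w_C(\sigma)$ by at most $\eps W(Q)\le2\eps\,w_C(\sigma)$.
A plan of finite modified authorisation weight has a pattern that coarsens $Q$, so its true weights are at most its modified weights.
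Hence the output contains a plan $\pi$ with $w_A(\pi)\le w_A(\sigma)$ and
\[
 w_C(\pi)\le(1+\eps)(1+2\eps)\,w_C(\sigma)\le(1+4\eps)\,w_C(\sigma).
\]
Replacing $\eps$ by $\eps/4$ completes the proof.
\end{proof}

\subsection{Other Constraints}

Outside the moderate class we obtain additive guarantees.

\begin{cor}\label{cor:add}
Fix $d$.
Suppose that, besides $(M,d)$-moderate constraints, an instance contains constraints of the following kinds:
\begin{enumerate}
\item[(i)] arbitrary weighted user-independent constraints on at most $M$ steps;
\item[(ii)] at-least-$r$ constraints with $r\le M$ and arbitrary penalties;
\item[(iii)] counting constraints with penalty $\nu\max\{x-r,0\}$ or $\nu\max\{r-x,0\}$, for any $r\ge1$ and $\nu>0$.
\end{enumerate}
Let $H_c$ be the largest weight of $c$ in cases (i) and (ii), and $\nu r$ in case (iii).
Let $H$ be the sum of the $H_c$.
Then a plan of weight at most $(1+\eps)\opt+\eps H$ can be found in time $O^*((M/\eps)^{O(k)})$.
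\end{cor}

\begin{proof}
We may assume that $M\ge2$ and that every $H_c$ is positive.
Add the constant $H_c$ to the weight of each of these constraints.
In case (i) we obtain a constraint of type (c).
In case (ii) the new penalty lies in $[H_c,2H_c]$ and is constant for $x\ge r$, so it is $(r,1)$-smooth.
In case (iii) the new penalty is $\nu\max\{x,r\}$ or $\nu\max\{2r-x,r\}$, and both are $(1,1)$-smooth.
Theorem~\ref{thm:scheme} gives a plan with $w(\pi)+H\le(1+\eps)(\opt+H)$.
\end{proof}

\begin{cor}\label{cor:any}
Given an instance whose constraints are counting constraints with arbitrary penalties, we can find in time $O^*((1/\eps)^{O(k)})$ a plan $\pi$ such that, for every plan $\sigma$ and $x_c=|\sigma(T_c)|$,
\[
 w(\pi)\le w_A(\sigma)+\sum_c\max_{|y-x_c|\le\eps x_c}\phi_c(y)+\eps\sum_c\max_y\phi_c(y).
\]
\end{cor}

\begin{proof}
Discard constraints that are identically zero.
Apply Theorem~\ref{thm:list} with $p=1$, accuracy $\eps^2$ and constant weights $\lambda_c=\max_y\phi_c(y)$, and return the best listed plan.
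For a representative of $\sigma$, (\ref{eq:rep}) shows that the constraints with $|y_c-x_c|>\eps x_c$ carry at most a fraction $\eps$ of $\sum_c\lambda_c$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Size and Accuracy of Lists}

The bounds in this subsection need no complexity assumption.
The \emph{profile} of a plan is the vector $(|\pi(T_c)|)_{c\in[m]}$.
We measure distances between profiles in the norm $\|y\|=(\frac1m\sum_cy_c^2)^{1/2}$.
With $p=2$, $\eps=1/2$ and unit weights, Theorem~\ref{thm:list} matches every profile to within $\sqrt k\log2k$ in time $O^*(2^{O(k)})$.

\begin{thm}\label{thm:lower}
Let $n=k$, let $\omega$ be identically zero and let all weights $\lambda_c$ be $1$.
\begin{enumerate}
\item[(a)] If $1/k\le\eps\le1/100$, there is a family of at most $k^2$ scopes for which every representative list, for any $p$, has at least $(1/(25\eps))^{k/8}$ plans.
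\item[(b)] For every constant $K$ and all large $k$, there is a family of at most $k^2$ scopes with the following property. For every list of at most $2^{Kk}$ plans, some profile is at distance $\Omega_K(\sqrt{k\log k})$ from all the listed profiles.
\end{enumerate}
\end{thm}

\begin{proof}
In both constructions, unused steps are assigned arbitrarily.

(a) Let $t=\lfloor1/(5\eps)\rfloor$.
Form $g=\lfloor k/(2t)\rfloor$ groups, each with $t$ left and $t$ right steps, and put $N=gt\ge k/4$.
The scopes are the $Nt$ pairs consisting of a left and a right step of the same group.
A word in $[t]^N$ describes a plan in which the right steps have distinct users, and each left step shares the user of a chosen right step in its group.
A greedy choice gives at least $t^N/(2^Nt^{N/2})=(t/4)^{N/2}$ words, any two of which differ in at least $N/2$ positions.
The profiles of any two of these plans differ in at least $N$ coordinates.
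By convexity, (\ref{eq:rep}) implies $\sum_c|y_c-x_c|\le2\eps Nt<N/2$.
So no plan represents two of them.
Finally, $(t/4)^{N/2}\ge(1/(25\eps))^{k/8}$.

(b) Let $t$ be a power of $2$ with $2\le t\le k/2$.
Put $s=\lfloor k/(2t)\rfloor$ and $I=\mathbb{F}_2^{\log t}$.
Take a left and a right step for each element of $I\times[s]$.
A permutation $f$ of $I$ describes a plan in which the right steps have distinct users, and left step $(i,b)$ shares the user of right step $(f(i),b)$.
For $\xi,\zeta\in I$, take the scope consisting of the left steps $(i,b)$ with $\xi\cdot i=0$ and the right steps $(i,b)$ with $\zeta\cdot i=0$.
Up to a term independent of $f$, its count is
\[
 -\frac s4\sum_{i\in I}(-1)^{\xi\cdot i+\zeta\cdot f(i)}.
\]
The characters of $I\times I$ are orthonormal.
So if two permutations differ in at least $t/2$ positions, their profiles are at distance at least $s\sqrt t/4\ge k/(16\sqrt t)$.
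At most $\binom t{t/2}(t/2)!$ permutations differ from a given one in fewer than $t/2$ positions.
We can therefore choose $(t/2)!$ permutations that pairwise differ in at least $t/2$ positions.
Any list with fewer than $(t/2)!$ plans misses one of their profiles by at least $k/(32\sqrt t)$.
It remains to take $t=\Theta_K(k/\log k)$ with $(t/2)!>2^{Kk}$.
\end{proof}

Crampton, Gutin and Karapetyan note that their algorithm also works when the constraint weights are combined by an arbitrary function.
Part (b) gives a lower bound for optimisation in that setting.
Let $w_C$ be a $1$-Lipschitz function of the profile that can only be evaluated.
Theorem~\ref{thm:list} finds a plan of weight at most $\opt+\sqrt k\log2k$.
Now let the profiles $x^f$ above be pairwise at distance at least $2R$, and consider the functions $y\mapsto\min\{\|y-x^f\|,R\}$.
At any point, at most one of them is less than $R$.
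Hence a deterministic algorithm that makes $2^{O(k)}$ evaluations has additive error $\Omega(\sqrt{k\log k})$ on one of them.

\subsection{Exact Solutions and Thresholds}

A multiplicative approximation algorithm decides whether $\opt=0$.
The following reductions use this to justify the main restrictions in Theorem~\ref{thm:scheme}.
A step is \emph{pinned} if only one user is authorised for it, and unauthorised assignments have infinite cost.

\begin{prop}\label{prop:hard}
The following statements hold for deterministic algorithms for \vwsp.
\begin{enumerate}
\item[(a)] Unless $\mathrm{FPT}=\mathrm{W}[1]$, time $O^*(2^{O(k)})$ does not suffice to achieve any approximation ratio for at-most constraints with unit penalties and unbounded thresholds. Nor does it suffice to solve instances with positive $(1,1)$-smooth penalties exactly.
\item[(b)] Under the $k\times k$ Clique Hypothesis, time $O^*(2^{o(k\log k)})$ does not suffice to achieve any approximation ratio for at-least-$3$ constraints. Nor does it suffice to solve instances with at-most-$2$ constraints exactly. Both statements hold for unit penalties and scopes of size $4$.
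\end{enumerate}
\end{prop}

\begin{proof}
(a) We look for a clique of size $t\ge2$ in a graph with $N$ vertices.
After adding isolated vertices, we may identify the vertices with the $s$-element subsets of $[2s]$, where $s=O(\log N)$.
Guess $s$-element sets $L_1,\dots,L_t\subseteq[2s]$, up to a permutation of $[2s]$.
A guess is determined by the sizes of the regions of its Venn diagram.
So there are at most $(2s+1)^{2^t}\le g(t)N$ guesses, for a computable function $g$.

The workflow has two disjoint sides.
Each side has its own $2s$ users, one pinned step for each user, and $2s$ free steps.
The free steps are authorised for the users of their side and are subject to pairwise hard separation of duty.
On each side, a plan of finite weight is a bijection $f$ from free steps to users, and it encodes the vertices $f^{-1}(L_1),\dots,f^{-1}(L_t)$.
For a vertex $Z$, let $T(Z,i)$ consist of the free steps in $Z$ and the pinned steps outside $L_i$.
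Its count is $s+|f(Z)\cap L_i|\le2s$, with equality exactly when $Z$ is the $i$th encoded vertex.
Define $T'(Z,i)$ in the same way on the second side.

Put an at-most-$(4s-1)$ constraint on $T(Z,i)\cup T'(Z',j)$ whenever $i=j$ and $Z\ne Z'$, or $i\ne j$ and $ZZ'$ is not an edge.
All these constraints hold exactly when both sides encode the same $t$-clique.
Every $t$-clique can be encoded under some guess.
Since $k=8s=O(\log N)$, deciding whether $\opt=0$ in time $O^*(2^{O(k)})$ would put \textsc{Clique} in FPT.
For the second statement, give the $m$ scopes the penalty $\max\{x,4s-1\}$, and ask whether $\opt=m(4s-1)$.

(b) Let $G$ be a graph on $[t]\times[t]$.
Each of two sides has its own $t$ users, one pinned step for each user, and $t$ free steps authorised for those users.
Thus $k=4t$.
Let $T(i,u,j,v)$ consist of free step $i$ and pinned step $u$ on the first side, and free step $j$ and pinned step $v$ on the second.
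Its count is $2$ if $i$ is assigned to $u$ and $j$ to $v$, and at least $3$ otherwise.
Call the scope \emph{compatible} if $(i,u)=(j,v)$, or if $i\ne j$ and $(i,u)$ is adjacent to $(j,v)$.

With at-least-$3$ constraints on the incompatible scopes, $\opt=0$ exactly when $G$ has a clique with one vertex in each row.
With at-most-$2$ constraints on the compatible scopes instead, an authorised plan satisfies at most $t^2$ constraints, and this bound is attained exactly when such a clique exists.
\end{proof}

\section{Related Work}

Wang and Li~\cite{WL} began the parameterised study of workflow satisfiability.
Crampton, Gutin and Yeo~\cite{CGY} obtained single-exponential algorithms for regular constraints, which can be checked one block at a time.
Counting constraints are not regular in general.
Cohen et al.~\cite{CCGGJ} handled all user-independent constraints in time $O^*(2^{k\log k})$, and this was extended to \vwsp{} in~\cite{CGK} and to its Pareto front in~\cite{CGKW}.
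Theorem~\ref{thm:scheme} computes an approximate Pareto front, exact in one objective, for moderate constraints.
The approximate strong satisfiability of~\cite{CGM} is a different notion, concerning cost bounds over the possible executions of a workflow.
We know of no earlier single-exponential approximation scheme for \vwsp{} with counting constraints.

The closest general technique is that of Bamas, Li and Rohwedder~\cite{BLR}, who add many packing constraints to a dynamic program by rounding a linear relaxation.
For a program of size $N$, they violate the constraints by a factor of roughly $N^\eps\,\mathrm{polylog}\,N$ in time $N^{O(1/\eps)}$.
Here $N$ is exponential in $k$ and counts are at most $k$, so that guarantee gives no information in single-exponential time.
Our two-sided bounds rely on two special features of partitions: blocks can be regrouped freely, and a coarse description of a group reveals its small counts.

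Several of our tools come from other areas.
The sketches combine subsampling and fingerprinting, as in algorithms for counting distinct elements~\cite{FM,BJKST}.
Analysing a dynamic program through a random hierarchical decomposition is familiar from geometric approximation schemes~\cite{Arora}.
Branching on which variables to merge is a standard method for hard equality constraints; see Jonsson and Lagerkvist~\cite{JL} for single-exponential algorithms in that setting.
The prefix argument in Lemma~\ref{lem:forest} adapts one of Talagrand~\cite{Tal}.
Proposition~\ref{prop:hard}(b) is a variant of the reduction in~\cite{CCGGJ}, and part (a) follows the method, developed in~\cite{Molter}, of reducing \textsc{Clique} to instances with a logarithmic parameter.

\section{Concluding Remarks}

We have shown that $(1/\eps)^{O(k)}$ plans, up to polynomial factors, suffice to reproduce the counts of every plan on average at no extra authorisation cost, and that these plans can be found within the same time bound.
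This gives a deterministic approximation scheme for \vwsp{} with moderate constraints, and additive guarantees for all other counting constraints and for constraints of bounded scope.

Our results are asymptotic.
The constants in the exponents are large, and we do not claim an advantage over pattern branch and bound for the workflow sizes tested in~\cite{CGK}.
It would be useful to know whether the local bounds $\Psi$ can guide a practical search.

Two theoretical questions also remain.
One is to close the gap of $\sqrt{\log k}$ between Theorems~\ref{thm:list} and~\ref{thm:lower}.
The other is to characterise the constraints of bounded scope that admit a single-exponential approximation scheme.
Theorem~\ref{thm:scheme} gives a sufficient condition, but it does not cover, for example, a single penalty that is paid when either of two separation-of-duty requirements fails.

\end{document}
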